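# Sharp Stability Thresholds for Adaptive Model Pruning with Gradient Compensation in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In adaptive model pruning-based federated learning (AMP-FL), each device trains the model regions with the largest age of information (AoI), and the server fills in the pruned regions with cached gradients. The existing convergence bound assumes that gradients stay bounded during training. This work determines how far that assumption can be removed for smooth, strongly convex losses, when the AoI is bounded and the regions are ranked in a single list. At small learning rates, AMP-FL is stable whenever the condition number is below 9. This constant is sharp over worst-case channels and AoI tie-breaking. For quadratic losses, we find the exact worst-case threshold under every cap on the pruning ratio. It equals 24 for every positive cap up to one half. We also give a two-device instance, with static channels, one pruned region, one local step, and condition number 181, that diverges at every learning rate. Finally, we show that breaking AoI ties at random gives stability at every condition number $\kappa$ without changing the schedule. As the learning rate vanishes, its limiting root-mean-square relative error is at most $\kappa-1$, which no choice of masks improves in the worst case.**

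***Index Terms*—Age of information, federated learning, gradient compensation, model pruning, stability**

## I. Introduction

Devices in wireless federated learning (FL) differ in computing power and channel quality, and many cannot train the whole model within a round. Chen, Yi, Shin, and Nallanathan [1] proposed AMP-FL for this setting. It combines two mechanisms: 1) *AoI-Based Pruning*: each scheduled device trains a sub-model made of the regions that it has left untrained the longest. 2) *Gradient Compensation*: for every other region, the server reuses the last gradient received from that device. The analysis in [1] charges a cached gradient for its age, and this charge vanishes with the learning rate. However, a cached gradient also depends on which other regions were present when it was computed. That dependence remains at small learning rates, and we show that it can make training diverge.

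### A. Related Works

Sub-models have been chosen at random [2], by fixed width [3], and by a rolling window [4]. The convergence bound for general masks in [5] assumes bounded gradients and contains the norms of the iterates. A region-wise gradient memory was also studied in [6], under a bound on the error caused by masking. Without a cache, training on random sub-models can be viewed as stochastic gradient descent (SGD) on an averaged masked loss [7]. Shulgin and Richtárik [8] showed on quadratics that sub-model training can have an irreducible bias. Together with [1], these are the closest earlier works. To our knowledge, none of them determines when a cache of sub-model gradients keeps the iterates bounded.

Caches of complete gradients go back to the incremental aggregated gradient and stochastic average gradient methods [9], [10], and were brought to FL in [11]. With bounded delays and a small learning rate, such methods converge at every condition number; see [12] for a recent unified analysis. Our examples show that this property fails once the cache is combined with pruning.

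Two ideas from other areas guided this work. A non-symmetric mean update explains the divergence of off-policy temporal-difference learning [13]. A fixed update order can make the multi-block alternating direction method of multipliers diverge [14], while a random order restores convergence in expectation on linear systems [15].

### B. Motivations and Contributions

For strongly convex losses, the bounded-gradient assumption of [1] amounts to assuming that training does not diverge. We ask when this can be proved. Throughout, the losses are $L$-smooth and $\mu$-strongly convex with $\kappa=L/\mu$, the AoI is bounded, and the regions are ranked in a single list. Our contributions are as follows:

- We prove that AMP-FL is stable at small learning rates when $\kappa<9$. For every $\kappa>9$, we construct channels, quadratic losses, and tie-breaking orders for which it diverges at all small learning rates.
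- For quadratic losses, we obtain the exact worst-case threshold as a function of the largest pruning ratio (Table I). Below the threshold, our bound on the limiting norm of the model is also tight.
- We show that compensation itself causes the instability. A static two-device instance, in which no gradient is more than one round old, diverges with the cache and converges without it.
- We show that every deterministic, memoryless tie-breaking rule shared by the devices fails on some instance once $\kappa>20$. Random tie-breaking is stable at small learning rates for every $\kappa$, and it attains the smallest possible worst-case error floor.

### C. Organizations

Section II states the model. Section III proves convergence below the thresholds, and Section IV constructs the divergent instances. Section V analyzes random tie-breaking, and Section VI concludes.

## II. System Model and Learning Mechanism

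A server and $K$ devices minimize $F=\frac1K\sum_kF_k$, whose minimizer is $\boldsymbol w^*$. The coordinates of the model are partitioned into regions indexed by $\mathcal I=\{1,\dots,I\}$. For $\mathcal S\subseteq\mathcal I$, the projection $P_{\mathcal S}$ sets all regions outside $\mathcal S$ to zero.

### A. Federated Learning with Pruning and Compensation

Round $t=0,1,\dots$ of AMP-FL has three steps.

1) **Model Pruning**: Device $k$ receives a quota $q_{k,t}\in\{0,\dots,I\}$, which is zero if it is not scheduled. Its mask $\mathcal M_{k,t}\subseteq\mathcal I$ keeps $q_{k,t}$ regions of largest AoI. The AoI of a region is the number of rounds since this device last kept it, and all AoIs are initially equal. We call such masks *oldest-first*.

2) **Local Training**: The device starts from its sub-model $\boldsymbol w_{k,t,0}=P_{\mathcal M_{k,t}}\boldsymbol w_t$ and takes $\lambda$ steps
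$$
\boldsymbol w_{k,t,l+1}=\boldsymbol w_{k,t,l}-\eta P_{\mathcal M_{k,t}}\big(\nabla F_k(\boldsymbol w_{k,t,l})+\boldsymbol\xi_{k,t,l}\big), \tag{1}
$$
where $\boldsymbol\xi_{k,t,l}$ is the mini-batch noise. It uploads $\boldsymbol g_{k,t}=(\boldsymbol w_{k,t,0}-\boldsymbol w_{k,t,\lambda})/\eta$.

3) **Global Update**: Starting from $\boldsymbol G_{k,-1}=\boldsymbol 0$, the server sets
$$
\boldsymbol G_{k,t}=\boldsymbol g_{k,t}+P_{\mathcal I\setminus\mathcal M_{k,t}}\boldsymbol G_{k,t-1},\qquad
\boldsymbol w_{t+1}=\boldsymbol w_t-\frac\eta K\sum_k\boldsymbol G_{k,t}. \tag{2}
$$

Oldest-first masks are the solutions of the pruning problem $\mathcal P_1$ in [1], which leaves ties unspecified. Algorithm 1 of [1] applies the rule layer by layer. If all layers keep exactly the same fraction of their regions, then by induction each AoI value occupies the same fraction of every layer, so the resulting mask is oldest-first. We do not treat unequal rounding between layers.

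### B. Channel and Scheduling Model

In [1], a scheduled device keeps as many regions as its latency budget allows, and resource blocks (RBs) are assigned by a maximum-weight matching. The weights depend only on the channels and on each device's sorted list of AoIs. This list does not depend on how pruning ties are broken. Hence, given the channels, we may treat the quotas as a deterministic sequence.

Conversely, every quota sequence can occur. Take $K$ identical RBs and sufficiently fast processors, and choose each channel gain so that the latency budget allows exactly $q_{k,t}$ regions. The matching then schedules every device with a positive quota. All our oldest-first examples are therefore executions of AMP-FL.

We say that the *pruning ratio is capped by* $\beta\in(0,1)$ if every nonzero quota is at least $(1-\beta)I$.

### C. Problem Formulation

We use the following assumptions. None of them bounds the gradients or the iterates.

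**Assumption 1.** Each $F_k$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** Mini-batches are independent of one another and of the mask sequence. Stochastic gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 3.** Each device keeps each region at least once in every $\bar\tau+1$ consecutive rounds.

AMP-FL is *stable* if $\sup_t\mathbb E\|\boldsymbol w_t\|^2<\infty$. An instance with exact gradients *diverges* if $\limsup_t\|\boldsymbol w_t\|^{1/t}>1$ for every $\boldsymbol w_0$ outside a proper linear subspace. We seek the range of $\kappa$ in which all instances are stable at sufficiently small learning rates.

## III. Convergence Analysis

### A. Structure of the Cached Gradients

Consider a round $t$ by which every device has kept every region. Let $\mathcal C_{k,s,t}\subseteq\mathcal M_{k,s}$ be the regions whose cached gradient at the end of round $t$ comes from round $s$. For each $k$, these sets partition $\mathcal I$. Define
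$$
V_{k,t}(\boldsymbol x)=\sum_{s\le t}P_{\mathcal C_{k,s,t}}\nabla F_k(P_{\mathcal M_{k,s}}\boldsymbol x),\qquad V_t=\frac1K\sum_kV_{k,t}. \tag{3}
$$
This is the gradient that the server would hold if the model had stayed at $\boldsymbol x$.

If $\mathcal C_{k,s,t}=\mathcal M_{k,s}$, the corresponding term of (3) is the gradient of the convex function $F_k(P_{\mathcal M_{k,s}}\boldsymbol x)$. A partly overwritten upload need not be the gradient of any function. Oldest-first pruning leaves at most one such upload per device.

**Lemma 1.** *Let the masks be oldest-first, and let $s_0$ be the earliest round with $\mathcal C_{k,s_0,t}\ne\emptyset$. Then $\mathcal C_{k,s,t}=\mathcal M_{k,s}$ for $s_0<s\le t$.*

*Proof.* Take $i\in\mathcal C_{k,s_0,t}$. A region kept in a round $s>s_0$ is then strictly younger than $i$. It cannot be kept again unless $i$ is kept too, and $i$ is not kept in rounds $s_0+1,\dots,t$. □

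Under a cap $\beta$, the nonempty masks after round $s_0$ are disjoint, have at least $(1-\beta)I$ regions each, and do not cover $\mathcal I$. Their number is therefore at most
$$
n=\Big\lceil\frac1{1-\beta}\Big\rceil-1 .
$$
For this $n$, define
$$
\kappa_n=\begin{cases}25-n,&1\le n\le10,\\[2pt] \dfrac{9n}{n-4},&n>10.\end{cases} \tag{4}
$$

**Lemma 2.** *Let Assumption 1 hold and let the masks be oldest-first. Set $\kappa_c=9$, or set $\kappa_c=\kappa_n$ if the losses are quadratic and the pruning ratio is capped by $\beta$. Then, for all $\boldsymbol x$ and $\boldsymbol u$,*
$$
\langle\boldsymbol x-\boldsymbol u,V_t(\boldsymbol x)-V_t(\boldsymbol u)\rangle\ge\gamma_c\|\boldsymbol x-\boldsymbol u\|^2,
\qquad \gamma_c=\mu-\frac{L-\mu}{\kappa_c-1}. \tag{5}
$$

*Proof.* See Appendix A. □

The constant $\gamma_c$ is positive exactly when $\kappa<\kappa_c$.

### B. Convergence Below the Threshold

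The next lemma accounts for staleness, local steps, and noise. It does not require oldest-first masks. Let $\mathcal H_s$ denote the masks and mini-batches of all rounds before $s$.

**Lemma 3.** *Let Assumptions 1–3 hold. Fix $\boldsymbol u$, $\gamma\in(0,L]$, and $\rho\ge0$. Suppose that, for all $\boldsymbol x$ and $t\ge\bar\tau$,*
$$
\mathbb E\big[\langle\boldsymbol x-\boldsymbol u,V_t(\boldsymbol x)\rangle\mid\mathcal H_{t-\bar\tau}\big]\ge\gamma\|\boldsymbol x-\boldsymbol u\|\big(\|\boldsymbol x-\boldsymbol u\|-\rho\big). \tag{6}
$$
*Then there are $\eta_0,C>0$ such that, for all $\eta\le\eta_0$ and all $t$,*
$$
\mathbb E\|\boldsymbol w_t-\boldsymbol u\|^2\le\rho^2+\delta_t(\gamma),\qquad
\delta_t(\gamma)=C\eta+C\Big(1-\frac{\eta\lambda\gamma}2\Big)^t. \tag{7}
$$
*The constants do not depend on $\eta$ or $t$, and they depend on the masks only through $\bar\tau$.*

*Proof.* See Appendix B. □

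**Theorem 1.** *Let Assumptions 1–3 hold, and let the masks be oldest-first with any tie-breaking. Take $\kappa_c$ and $\gamma_c$ from Lemma 2, and suppose that $\kappa<\kappa_c$. Then, for all sufficiently small $\eta$,*
$$
\mathbb E\|\boldsymbol w_t\|^2\le\frac{\|\nabla F(\boldsymbol 0)\|^2}{\gamma_c^2}+\delta_t(\gamma_c), \tag{8}
$$
$$
\mathbb E\|\boldsymbol w_t-\boldsymbol w^*\|^2\le\Big(\frac{5(L-\mu)}{4\gamma_c}\Big)^2\|\boldsymbol w^*\|^2+\delta_t(\gamma_c). \tag{9}
$$

*Proof.* See Appendix C. □

**Remark 1.** By (8) and smoothness, the gradients are bounded in mean square whenever $\kappa<\kappa_c$. In this range their boundedness no longer has to be assumed. Table I lists the thresholds, which Section IV shows to be exact.

**TABLE I. Worst-case thresholds for quadratic losses**

| Cap $\beta$ | $(0,0.5]$ | $0.75$ | $0.9$ | $0.95$ | $\to1$ |
|---|---|---|---|---|---|
| Threshold $\kappa_n$ | 24 | 22 | 16 | 11.4 | $\to9$ |

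## IV. Divergence and Tightness Analysis

In this section, gradients are exact and each region is one coordinate.

### A. Divergence over Static Channels

Let $I\ge3$, and write $x,y,z$ for the last three coordinates of $\boldsymbol w$. Consider two devices with the ridge regression losses
$$
F_1=\tfrac12\|\boldsymbol w\|^2+5(3x+2y+2z)^2,\qquad F_2=\tfrac12\|\boldsymbol w\|^2+30(x+y+z)^2. \tag{10}
$$
Assumption 1 holds with $\mu=1$ and $L=181$.

**Theorem 2.** *For the losses (10), let $\lambda=1$, $q_{1,t}=I$, and $q_{2,t}=I-1$ for all $t$. Break AoI ties by keeping the smaller index. Then no cached gradient is more than one round old, and AMP-FL diverges for every $\eta>0$.*

*Proof.* Device 2 prunes $z$ in even rounds and $y$ in odd rounds. The first $I-3$ coordinates do not interact with the last three. In round $t$, let $p_t$ be the value of whichever of $y,z$ device 2 keeps. Let $o_t$ be the value of the other one, and let $g_t$ be its cached gradient, so that $g_0=0$.

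The two coordinates exchange roles in each round. With $h=\eta/2$, (2) therefore gives $\boldsymbol s_{t+1}=T\boldsymbol s_t$ for $\boldsymbol s_t=(x_t,p_t,o_t,g_t)^\top$, where
$$
T=\begin{pmatrix}1-152h&-120h&-60h&0\\-60h&-40h&1-41h&-h\\-120h&1-102h&-40h&0\\60&61&0&0\end{pmatrix}.
$$
In $\mathrm{Id}-T$, subtract $h$ times row 4 from row 2, subtract the new row 2 from row 3, and add column 3 to column 2. This yields
$$
\det(\mathrm{Id}-T)=(2-h)h^2(152\cdot142-180\cdot120)=-16h^2(2-h).
$$
For $0<h<2$, the characteristic polynomial is negative at 1, so $T$ has a real eigenvalue above 1. For $h\ge2$, we have $|\operatorname{tr}T|=232h-1>4$. In both cases, $T$ has an eigenvalue $\zeta$ with $|\zeta|>1$.

Let $\boldsymbol\ell$ be a corresponding left eigenvector. It is not a multiple of $(0,0,0,1)^\top$, as the last row of $T$ shows. Hence $\boldsymbol\ell^\top\boldsymbol s_0\ne0$ for $\boldsymbol w_0$ outside a proper subspace, and $\boldsymbol\ell^\top\boldsymbol s_t=\zeta^t\boldsymbol\ell^\top\boldsymbol s_0$. Since $\|\boldsymbol s_t\|$ is at most a constant times $\|\boldsymbol w_t\|+\|\boldsymbol w_{t-1}\|$, the instance diverges. □

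**Remark 2.** Both losses are minimized at $\boldsymbol 0$, which every sub-model contains. Suppose that the pruned gradient is replaced by zero instead of its cached value. The update matrix becomes $\mathrm{Id}-\frac\eta2(\nabla^2F_1+P_{\mathcal M_{2,t}}\nabla^2F_2P_{\mathcal M_{2,t}})$, whose norm is at most $1-\eta/2$ for $\eta\le1/L$. The same instance thus converges linearly without compensation.

### B. Tightness of the Thresholds

Our other constructions use a standard averaging argument. For losses $F_k=\frac12\boldsymbol w^\top A_k\boldsymbol w-\boldsymbol b^\top\boldsymbol w$, (3) becomes $V_t(\boldsymbol x)=M_t\boldsymbol x-\boldsymbol b$, where
$$
M_t=\frac1K\sum_k\sum_{s\le t}P_{\mathcal C_{k,s,t}}A_kP_{\mathcal M_{k,s}} .
$$

**Lemma 4.** *Let the masks have period $T_0$, and let every device keep all regions in round 0. Put $\bar M=\frac1{T_0}\sum_{t<T_0}M_t$. Then*
$$
\boldsymbol w_{(j+1)T_0}=\boldsymbol w_{jT_0}-\eta\lambda T_0\big[(\bar M+O(\eta))\boldsymbol w_{jT_0}-(\mathrm{Id}+O(\eta))\boldsymbol b\big], \tag{11}
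$$
*where the $O(\eta)$ matrices do not depend on $j$. If $\boldsymbol b=\boldsymbol 0$ and $\bar M$ has an eigenvalue with negative real part, the instance diverges for all sufficiently small $\eta$.*

*Proof.* The first round of each period overwrites the whole cache. Every cached gradient in that period is therefore linear in $(\boldsymbol w_{jT_0},\boldsymbol b)$, with coefficients that are polynomials in $\eta$. At $\eta=0$, these polynomials give $\boldsymbol G_{k,t}=\lambda V_{k,t}(\boldsymbol w_{jT_0})$. Summing (2) over the period proves (11). For the last claim, continuity of eigenvalues shows that the period map has an eigenvalue with real part above 1 when $\eta$ is small. □

**Theorem 3.** *Fix $\beta\in(0,1)$, $\lambda\ge1$, $0<\mu\le L$, and $\varepsilon>0$. Define $\gamma_c$ by (5) with $\kappa_c=\kappa_n$. There is a quadratic instance that satisfies Assumptions 1–3, has its pruning ratio capped by $\beta$, and breaks AoI ties by a fixed priority order on each device, such that for all sufficiently small $\eta$:*

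1) *If $\kappa>\kappa_n$, the instance diverges.*

2) *If $\kappa\le\kappa_n$, then $\nabla F(\boldsymbol 0)\ne\boldsymbol 0$, and the iterates from $\boldsymbol w_0=\boldsymbol 0$ satisfy*
$$
\limsup_t\|\boldsymbol w_t\|\ge\frac{\|\nabla F(\boldsymbol 0)\|}{\gamma_c+\varepsilon}.
$$

*Proof.* See Appendix D. □

**Remark 3.** Since $\kappa_n$ decreases to 9, every $\kappa>9$ admits a divergent instance. Thus both thresholds in Theorem 1 are exact, as is the leading term of (8). At $\kappa=\kappa_n$, no uniform bound of that form holds. The instances of Theorem 3 use long channel outages and different priority orders on different devices. Theorem 2 needs neither, but has a larger condition number.

### C. Limits of Other Deterministic Rules

Call a tie-breaking rule *memoryless* if the mask is a function of the device's current AoI vector and quota, with the same function for all devices and rounds. Any deterministic sorting routine applied to the AoI vector gives such a rule.

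**Theorem 4.** *For every memoryless oldest-first rule, every $\lambda$, and every $\kappa>20$, some quadratic instance satisfying Assumptions 1–3 diverges for all sufficiently small $\eta$.*

*Proof.* See Appendix E. □

Without the oldest-first order, no threshold above 1 holds for all model sizes.

**Proposition 1.** *Let $I=16^j$ with $j\ge2$, and let $\kappa\ge1+8/(\sqrt I-4)$. There are two devices with the same quadratic loss and periodic masks, not required to be oldest-first, such that Assumptions 1–3 hold and (1)–(2) diverges for all sufficiently small $\eta$.*

*Proof.* See Appendix F. □

## V. Model Pruning with Random Tie-Breaking

In the examples above, the same part of an old upload survives in every period. Algorithm 1 makes the surviving part a uniformly random subset.

> **Algorithm 1** Oldest-First Pruning with Random Ties
>
> 1: **Input:** The AoIs and the quota $q_{k,t}$ of device $k$.
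>
> 2: Draw a fresh, uniformly random priority order on $\mathcal I$.
>
> 3: Sort the regions by decreasing AoI, resolving ties by this order.
>
> 4: Keep the first $q_{k,t}$ regions.

By Section II-B, this rule leaves the device schedule, the RB allocation, and the AoI objective of [1] unchanged.

**Theorem 5.** *Fix $0<\mu\le L$ and $\lambda\ge1$.*

1) *Under Assumptions 1–3, AMP-FL with Algorithm 1 satisfies, for all sufficiently small $\eta$,*
$$
\mathbb E\|\boldsymbol w_t-\boldsymbol w^*\|^2\le(\kappa-1)^2\|\boldsymbol w^*\|^2+\delta_t(\mu). \tag{12}
$$

2) *For every $\varepsilon>0$, there is a one-device quadratic instance with exact gradients, all quotas equal to one, and $\boldsymbol w^*\ne\boldsymbol 0$, that has the following property. For every mask sequence satisfying Assumption 3 and all sufficiently small $\eta$,*
$$
\liminf_t\|\boldsymbol w_t-\boldsymbol w^*\|\ge(\kappa-1-\varepsilon)\|\boldsymbol w^*\|.
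$$

*Proof.* See Appendix G. □

**Remark 4.** For $\lambda=1$, $\sigma=0$, and bounded AoI, Corollary 1 of [1] bounds the limiting excess loss by $O(\eta)$. In the instance of part 2, with $\varepsilon<\kappa-1$, the gradients are bounded uniformly in small $\eta$, but the error does not vanish. That corollary therefore cannot hold for all losses that couple different regions. Its derivation, in [1, Eq. (33)], bounds the change in a region's gradient by the change in that region alone, which is valid when the loss separates over regions. For coupled losses, a term such as the first one in (12) is necessary.

## VI. Conclusion

Compensating pruned regions with cached gradients can destabilize FL, even when the cache is fresh and the learning rate is arbitrarily small. With bounded AoI and oldest-first pruning in a single list, the worst-case critical condition number for smooth, strongly convex losses is exactly 9. For quadratic losses with capped pruning, it is given by (4). Random tie-breaking removes the threshold and attains the best worst-case error floor over unrestricted quotas. Three questions remain open: the threshold for non-quadratic losses under a fixed cap, the best threshold of a memoryless rule (which lies between 9 and 20), and the effect of unequal rounding between layers.

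## Appendix

Put $a=(L+\mu)/2$, $r=(L-\mu)/2$, and $N_k(\boldsymbol x)=\nabla F_k(\boldsymbol x)-\nabla F_k(\boldsymbol 0)-a\boldsymbol x$. By [16, Theorem 2.1.12], Assumption 1 implies
$$
(L+\mu)\langle\boldsymbol d,\boldsymbol x-\boldsymbol u\rangle\ge\mu L\|\boldsymbol x-\boldsymbol u\|^2+\|\boldsymbol d\|^2,
\qquad \boldsymbol d=\nabla F_k(\boldsymbol x)-\nabla F_k(\boldsymbol u).
$$
Expanding $\|\boldsymbol d-a(\boldsymbol x-\boldsymbol u)\|^2$ shows that $N_k$ is $r$-Lipschitz. Also, $N_k(\boldsymbol 0)=\boldsymbol 0$.

When $k$ and $t$ are fixed, we write $\mathcal C_s$ and $\mathcal M_s$. Since the sets $\mathcal C_s\subseteq\mathcal M_s$ partition $\mathcal I$,
$$
V_{k,t}(\boldsymbol x)=\nabla F_k(\boldsymbol 0)+a\boldsymbol x+U_{k,t}(\boldsymbol x),\qquad
U_{k,t}(\boldsymbol x)=\sum_sP_{\mathcal C_s}N_k(P_{\mathcal M_s}\boldsymbol x). \tag{13}
$$
Averaging over $k$ and subtracting $\nabla F(\boldsymbol w^*)=\boldsymbol 0$ gives
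$$
V_t(\boldsymbol x)=a(\boldsymbol x-\boldsymbol w^*)+\frac1K\sum_k\big(U_{k,t}(\boldsymbol x)-N_k(\boldsymbol w^*)\big). \tag{14}
$$

### A. Proof of Lemma 2

It suffices to treat one device. Let $\boldsymbol z=\boldsymbol x-\boldsymbol u$ and $D=\langle\boldsymbol z,V_{k,t}(\boldsymbol x)-V_{k,t}(\boldsymbol u)\rangle$. With $s_0$ as in Lemma 1, put $\mathcal B=\mathcal C_{s_0}$ and $\mathcal O=\mathcal M_{s_0}$. The later masks partition $\mathcal I\setminus\mathcal B$.

*General losses.* By (13) and Lemma 1,
$$
\begin{aligned}
D&\ge a\|\boldsymbol z\|^2-r\sum_s\|P_{\mathcal C_s}\boldsymbol z\|\,\|P_{\mathcal M_s}\boldsymbol z\|\\
&\ge a\|\boldsymbol z\|^2-r\big(\|P_{\mathcal B}\boldsymbol z\|\,\|\boldsymbol z\|+\|\boldsymbol z\|^2-\|P_{\mathcal B}\boldsymbol z\|^2\big)
\ge\big(a-\tfrac54r\big)\|\boldsymbol z\|^2 .
\end{aligned}
$$
The last step uses $y-y^2\le\frac14$. Since $a-\frac54r=\mu-(L-\mu)/8$, this is (5) with $\kappa_c=9$.

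*Quadratic losses.* Let $H=\nabla^2F_k-\mu\,\mathrm{Id}$, so that $0\preceq H\preceq(L-\mu)\mathrm{Id}$. Writing $\boldsymbol z_{\mathcal S}=P_{\mathcal S}\boldsymbol z$, we have $D=\mu\|\boldsymbol z\|^2+\operatorname{tr}(HZ)$, where
$$
Z=\tfrac12\big(\boldsymbol z_{\mathcal B}\boldsymbol z_{\mathcal O}^\top+\boldsymbol z_{\mathcal O}\boldsymbol z_{\mathcal B}^\top\big)+\sum_{s_0<s\le t}\boldsymbol z_{\mathcal M_s}\boldsymbol z_{\mathcal M_s}^\top .
$$
The quadratic form of $Z$ is nonnegative on the orthogonal complement of $\boldsymbol z_{\mathcal B}$. Thus $Z$ has at most one negative eigenvalue, and $\operatorname{tr}(HZ)\ge(L-\mu)\min\{0,\lambda_{\min}(Z)\}$. It remains to show that every unit vector $\boldsymbol v$ satisfies
$$
-\boldsymbol v^\top Z\boldsymbol v\le\frac{\|\boldsymbol z\|^2}{\kappa_n-1}. \tag{15}
$$

Let $b$, $c$, and $e$ be the inner products of $\boldsymbol v$ with $\boldsymbol z_{\mathcal B}$, $\boldsymbol z_{\mathcal O\setminus\mathcal B}$, and $\boldsymbol z_{\mathcal I\setminus\mathcal O}$. These vectors have disjoint supports, so $|b|+|c|+|e|\le\|\boldsymbol z\|$. At most $n$ later masks are nonempty, and the numbers $\boldsymbol v^\top\boldsymbol z_{\mathcal M_s}$ for these masks sum to $c+e$. With $p_1=|c|/2-|b|$ and $p_2=|c|-|e|$, it follows that
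$$
-\boldsymbol v^\top Z\boldsymbol v\le-b(b+c)-\frac{(c+e)^2}n\le\frac{c^2}4-p_1^2-\frac{p_2^2}n . \tag{16}
$$

Set $\theta=1$ for $n\le10$, and $\theta=6/(n-4)$ otherwise. Then $0<\theta\le1$, and (4) gives
$$
\kappa_n+n\theta^2=(3+2\theta)^2 . \tag{17}
$$
From $|b|+|c|+\theta|e|\le\|\boldsymbol z\|$, we obtain $(3+2\theta)|c|/2\le\|\boldsymbol z\|+p_1+\theta p_2$. The Cauchy–Schwarz inequality now yields
$$
(3+2\theta)^2\frac{c^2}4\le\big((\kappa_n-1)+1+n\theta^2\big)\Big(\frac{\|\boldsymbol z\|^2}{\kappa_n-1}+p_1^2+\frac{p_2^2}n\Big).
$$
The leading factors cancel by (17). Combining the result with (16) proves (15). □

### B. Proof of Lemma 3

Assume $\eta\le1$. Let $e_t=\mathbb E\|\boldsymbol w_t-\boldsymbol u\|^2$ and $m_t=1+\max\{e_s:\max(0,t-2\bar\tau)\le s\le t\}$. For a random vector, $X=O(y)$ means that $(\mathbb E\|X\|^2)^{1/2}$ is at most $y$ times a constant of the kind allowed in the lemma.

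We have $\|\nabla F_k(\boldsymbol y)\|\le\|\nabla F_k(\boldsymbol 0)\|+L\|\boldsymbol y\|$. Induction over the $\lambda$ steps in (1) therefore gives $\boldsymbol w_{k,s,l}-P_{\mathcal M_{k,s}}\boldsymbol w_s=O(\eta\sqrt{1+e_s})$. With $\boldsymbol\xi_{k,s}=\sum_l\boldsymbol\xi_{k,s,l}$, smoothness implies
$$
\boldsymbol g_{k,s}=P_{\mathcal M_{k,s}}\big(\lambda\nabla F_k(P_{\mathcal M_{k,s}}\boldsymbol w_s)+\boldsymbol\xi_{k,s}\big)+O(\eta\sqrt{1+e_s}). \tag{18}
$$
In particular, $\boldsymbol g_{k,s}=O(\sqrt{1+e_s})$. By Assumption 3, each cache consists of zeros and pieces of the uploads from the last $\bar\tau+1$ rounds. Hence $e_0,\dots,e_{\bar\tau}$ are bounded by a constant $C_0$.

Fix $t\ge\bar\tau$ and put $\boldsymbol x=\boldsymbol w_{t-\bar\tau}$, which is determined by $\mathcal H_{t-\bar\tau}$. For $t-\bar\tau\le s\le t$, we have $\boldsymbol G_{k,s}=O(\sqrt{m_t})$, and hence $\boldsymbol w_s-\boldsymbol x=O(\eta\sqrt{m_t})$. Thus (18) gives
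$$
\frac1K\sum_k\boldsymbol G_{k,t}=\lambda V_t(\boldsymbol x)+\frac1K\sum_k\sum_{s=t-\bar\tau}^tP_{\mathcal C_{k,s,t}}\boldsymbol\xi_{k,s}+O(\eta\sqrt{m_t}).
$$
By Assumption 2, the noise sum has mean zero given $\mathcal H_{t-\bar\tau}$ and all masks. Expand the square in (2), and replace $\boldsymbol w_t$ by $\boldsymbol x$ in the cross term. This gives
$$
e_{t+1}\le e_t-2\eta\lambda\,\mathbb E\langle\boldsymbol x-\boldsymbol u,V_t(\boldsymbol x)\rangle+O(\eta^2m_t).
$$
By (6), the expectation is at least $\frac\gamma2(e_{t-\bar\tau}-\rho^2)$. Moreover, $|e_{t-\bar\tau}-e_t|=O(\eta m_t)$. With $h=\eta\lambda\gamma$ and $\epsilon=C_1\eta$ for a suitable constant $C_1$, we obtain
$$
e_{t+1}\le(1-h)e_t+h\rho^2+h\epsilon\,m_t . \tag{19}
$$

We solve this delayed recursion by the usual induction. Choose $\eta_0$ so that $h\le1$, $\epsilon\le\frac14$, and $(1-h/2)^{2\bar\tau}\ge\frac12$. Put $e_\infty=(\rho^2+\epsilon)/(1-\epsilon)$. The bound
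$$
e_t\le e_\infty+2C_0(1-h/2)^t
$$
holds for $t\le\bar\tau$. If it holds up to some $t\ge\bar\tau$, then (19) gives
$$
e_{t+1}\le e_\infty+2C_0(1-h/2)^t(1-h+2h\epsilon)\le e_\infty+2C_0(1-h/2)^{t+1}.
$$
Since $e_\infty=\rho^2+O(\eta)$, (7) follows. □

### C. Proof of Theorem 1

By Lemma 2, condition (6) holds with $\gamma=\gamma_c$ whenever $\|V_t(\boldsymbol u)\|\le\gamma_c\rho$ for all $t\ge\bar\tau$. Since $V_t(\boldsymbol 0)=\nabla F(\boldsymbol 0)$, Lemma 3 with $\boldsymbol u=\boldsymbol 0$ gives (8).

The terms of $U_{k,t}$ are orthogonal. By Lemma 1, each region lies in at most two masks with $\mathcal C_s\ne\emptyset$. Therefore $\|U_{k,t}(\boldsymbol w^*)\|^2\le2r^2\|\boldsymbol w^*\|^2$, and (14) gives
$$
\|V_t(\boldsymbol w^*)\|\le(1+\sqrt2)\,r\|\boldsymbol w^*\|\le\tfrac54(L-\mu)\|\boldsymbol w^*\|.
$$
Lemma 3 with $\boldsymbol u=\boldsymbol w^*$ proves (9). □

### D. Proof of Theorem 3

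We first build one device that attains equality in (15). Permuted copies of it then turn the extremal direction into an eigenvector.

*Regions.* Take $\theta$ from Appendix A, and let $e=6-(n-4)\theta\ge0$. Choose a positive integer $N$ such that $N\theta$ is an integer. Form disjoint groups with the following numbers of *active* regions:

| Group | $\mathcal B$ | $\mathcal E$ | $\mathcal D_1$ | each of $\mathcal D_2,\dots,\mathcal D_n$ |
|---|---|---|---|---|
| Active regions | $N(2+2\theta)$ | $Ne$ | $N(\theta+e)$ | $N\theta$ |

Their total is $m=N(14+(10-n)\theta)=N(\kappa_n-1)$. Add $Q$ inactive regions to each $\mathcal D_j$, so that $I=m+nQ$. Since $n(1-\beta)<1$, we can choose $Q$ with $Q\ge(1-\beta)I$.

*One device.* Break ties in the order $\mathcal D_1,\dots,\mathcal D_n,\mathcal B,\mathcal E$. In rounds $0,\dots,n+1$ of each period, use quotas equal to the sizes of
$$
\mathcal I,\quad\mathcal I\setminus\mathcal E,\quad\mathcal E\cup\mathcal D_1,\quad\mathcal D_2,\quad\dots,\quad\mathcal D_n. \tag{20}
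$$
Use quota zero for the rest of the period $T_0$. Oldest-first pruning selects exactly the masks (20). Indeed, all regions tie in round 1, the regions of $\mathcal E$ are the oldest in round 2, and the priority order settles the remaining choices. Every mask has at least $Q$ regions, so the cap holds. Assumption 3 holds with $\bar\tau=T_0-1$.

Let $\boldsymbol z$ be the indicator vector of the active regions. Let $\boldsymbol v$ equal $m^{-1/2}$ on the active regions of the groups $\mathcal D_j$, equal $-m^{-1/2}$ on $\mathcal B\cup\mathcal E$, and vanish elsewhere. Give the device the Hessian $A=\mu\,\mathrm{Id}+(L-\mu)\boldsymbol v\boldsymbol v^\top$.

From round $n+1$ to the end of the period, the cache on $\mathcal B$ comes from the mask $\mathcal I\setminus\mathcal E$, and the last $n$ uploads in (20) are intact. We have
$$
\boldsymbol v^\top P_{\mathcal B}\boldsymbol z=-\frac{N(2+2\theta)}{\sqrt m},\qquad
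\boldsymbol v^\top P_{\mathcal I\setminus\mathcal E}\boldsymbol z=\frac{N(4+2\theta)}{\sqrt m},
$$
and $\boldsymbol v^\top P_{\mathcal M}\boldsymbol z=N\theta/\sqrt m$ for each intact mask $\mathcal M$. In these rounds, (17) gives
$$
\sum_s\boldsymbol z^\top P_{\mathcal C_s}AP_{\mathcal M_s}\boldsymbol z
=\mu m-(L-\mu)\frac{N^2}m\big[(3+2\theta)^2-1-n\theta^2\big]=\gamma_c m. \tag{21}
$$

*All devices.* Fix a cyclic permutation of the $m$ active regions. Apply its powers to the Hessian and priority order above to obtain $K=m$ devices. The resulting system is invariant under this permutation, and the inactive coordinates are decoupled. Hence $M_t\boldsymbol z$ is a multiple of $\boldsymbol z$.

By (21), $M_t\boldsymbol z=\gamma_c\boldsymbol z$ for $n+1\le t<T_0$. The earlier matrices do not depend on $T_0$. Therefore $\bar M\boldsymbol z=\bar\gamma\boldsymbol z$, where $\bar\gamma\to\gamma_c$ as $T_0\to\infty$.

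*Part 1.* If $\kappa>\kappa_n$, then $\gamma_c<0$. Choose $T_0$ with $\bar\gamma<0$, set $\boldsymbol b=\boldsymbol 0$, and apply Lemma 4.

*Part 2.* If $\kappa\le\kappa_n$, Lemma 2 gives $\boldsymbol z^\top M_t\boldsymbol z\ge0$ in every round, and $\boldsymbol z^\top M_0\boldsymbol z\ge\mu m$. Thus $\bar\gamma>0$. Choose $T_0$ with $\bar\gamma<\gamma_c+\varepsilon$, and set $\boldsymbol b=\boldsymbol z$, so that $\nabla F(\boldsymbol 0)=-\boldsymbol z$. By symmetry, the iterates from $\boldsymbol 0$ remain multiples of $\boldsymbol z$. For small $\eta$, (11) is a contraction on this line with fixed point $(1/\bar\gamma+O(\eta))\boldsymbol z$. This proves the claim. □

### E. Proof of Theorem 4

Use 19 devices, seven of which have quota $I$ in every round. In each period, the other twelve have quota $I$ in round 0, quota 1 in rounds $1,\dots,I-1$, and quota 0 afterwards.

Round 0 resets the AoI vector. A memoryless rule therefore selects the same sequence of single regions on all twelve devices and in all periods. These regions are distinct because the rule is oldest-first. Let $i_0$ be the region that is left over.

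Let $\boldsymbol e_1$ be the coordinate vector of $i_0$, and let $\boldsymbol e_2$ be the normalized indicator of the other regions. Define the unit vectors
$$
\boldsymbol u=\frac{4\boldsymbol e_1-\sqrt5\,\boldsymbol e_2}{\sqrt{21}},\qquad
\boldsymbol v=\frac{\boldsymbol e_1-\sqrt5\,\boldsymbol e_2}{\sqrt6}.
$$
Give the seven devices the Hessian $\mu\,\mathrm{Id}+(L-\mu)\boldsymbol u\boldsymbol u^\top$, and give the twelve devices $\mu\,\mathrm{Id}+(L-\mu)\boldsymbol v\boldsymbol v^\top$. Set $\boldsymbol b=\boldsymbol 0$. For $I-1\le t<T_0$,
$$
M_t=\mu\,\mathrm{Id}+\frac{L-\mu}{19}\Big(7\boldsymbol u\boldsymbol u^\top+12\,\boldsymbol e_1\boldsymbol e_1^\top\boldsymbol v\boldsymbol v^\top+\frac{10}{I-1}P_{\mathcal I\setminus\{i_0\}}\Big).
$$
The plane spanned by $\boldsymbol e_1$ and $\boldsymbol e_2$ is invariant. On this plane, as $I\to\infty$, the matrix in parentheses tends to
$$
\frac13\begin{pmatrix}22&-10\sqrt5\\-4\sqrt5&5\end{pmatrix},
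$$
whose eigenvalues are $10$ and $-1$. For $\kappa>20$, we have $\mu-(L-\mu)/19<0$. Taking first $I$ and then $T_0$ large gives $\bar M$ an eigenvalue with negative real part. Lemma 4 completes the proof. □

### F. Proof of Proposition 1

Let $J$ denote an all-ones matrix, and let $H=(2\,\mathrm{Id}_4-J_4)^{\otimes2j}$. This symmetric matrix has entries $\pm1$, unit diagonal, and row sums $\sqrt I$, and it satisfies $H^2=I\cdot\mathrm{Id}$. Give both devices the Hessian $a\,\mathrm{Id}-rH/\sqrt I$, whose eigenvalues are $\mu$ and $L$, and set $\boldsymbol b=\boldsymbol 0$.

Each period starts with a full mask. Device 1 then uses the masks $\{l\ge i:H_{il}=1\}$ for $i=1,\dots,I$. Device 2 uses $\{l\le i:H_{il}=1\}$ for $i=I,\dots,1$. Both are idle afterwards. On each device, region $i$ is last kept in the mask indexed by $i$. During the idle rounds, therefore,
$$
M_t=a\,\mathrm{Id}-\frac r{\sqrt I}\Big(\frac12\mathrm{Id}+\frac{H+J}4\Big).
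$$
The eigenvalue on the all-ones vector is strictly below $a-r\sqrt I/4$, which is nonpositive by the assumption on $\kappa$. Take $T_0$ large and apply Lemma 4. □

### G. Proof of Theorem 5

*Part 1.* Fix $k$ and $t\ge\bar\tau$. The quotas determine the sizes $|\mathcal C_s|$. For nonempty masks, put $\omega_s=|\mathcal C_s|/|\mathcal M_s|$, and otherwise put $\omega_s=0$.

After round $s$, all regions of $\mathcal M_s$ have the same AoI, and later priority orders are independent and uniform. Given the history through round $s$, the law of $\mathcal C_s$ is thus invariant under permutations of $\mathcal M_s$. Consequently,
$$
\mathbb E[P_{\mathcal C_s}\mid\mathcal H_{s+1}]=\omega_sP_{\mathcal M_s}. \tag{22}
$$

Let $\mathbb E'$ denote expectation given $\mathcal H_{t-\bar\tau}$. Only rounds $s\ge t-\bar\tau$ contribute to the cache, and $\sum_sP_{\mathcal C_s}=\mathrm{Id}$. Hence (22) implies $\mathbb E'\sum_s\omega_sP_{\mathcal M_s}=\mathrm{Id}$. For fixed $\boldsymbol x$ and $\boldsymbol z=\boldsymbol x-\boldsymbol w^*$, (22) and the Cauchy–Schwarz inequality give
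$$
\begin{aligned}
\mathbb E'\langle\boldsymbol z,U_{k,t}(\boldsymbol x)\rangle
&=\mathbb E'\sum_s\omega_s\langle P_{\mathcal M_s}\boldsymbol z,N_k(P_{\mathcal M_s}\boldsymbol x)\rangle\\
&\ge-r\Big(\mathbb E'\sum_s\omega_s\|P_{\mathcal M_s}\boldsymbol z\|^2\Big)^{1/2}\Big(\mathbb E'\sum_s\omega_s\|P_{\mathcal M_s}\boldsymbol x\|^2\Big)^{1/2}\\
&=-r\|\boldsymbol z\|\,\|\boldsymbol x\|.
\end{aligned}
$$
Insert this into (14), and use $\|\boldsymbol x\|\le\|\boldsymbol z\|+\|\boldsymbol w^*\|$ and $\|N_k(\boldsymbol w^*)\|\le r\|\boldsymbol w^*\|$. We obtain
$$
\mathbb E'\langle\boldsymbol z,V_t(\boldsymbol x)\rangle\ge\mu\|\boldsymbol z\|^2-(L-\mu)\|\boldsymbol w^*\|\,\|\boldsymbol z\|.
$$
This is (6) with $\boldsymbol u=\boldsymbol w^*$, $\gamma=\mu$, and $\rho=(\kappa-1)\|\boldsymbol w^*\|$. Lemma 3 proves (12).

*Part 2.* Take scalar regions and
$$
F(\boldsymbol w)=\frac\mu2\|\boldsymbol w\|^2+\frac{L-\mu}{2I}(\boldsymbol 1^\top\boldsymbol w)^2-L\,\boldsymbol 1^\top\boldsymbol w,
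$$
so that $\boldsymbol w^*=\boldsymbol 1$. Every mask is a single region. Whatever their order, $V_t(\boldsymbol x)=d\boldsymbol x-L\boldsymbol 1$ with $d=\mu+(L-\mu)/I$.

Lemma 3 applies with $\boldsymbol u=(L/d)\boldsymbol 1$, $\gamma=d$, and $\rho=0$. The iterates are therefore bounded uniformly in small $\eta$, and $\limsup_t\|\boldsymbol w_t-\boldsymbol u\|^2\le C\eta$. Finally, $\|\boldsymbol u-\boldsymbol w^*\|/\|\boldsymbol w^*\|=L/d-1$ tends to $\kappa-1$ as $I\to\infty$. Choosing $I$ large and then $\eta$ small proves the claim. □
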